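# The Solver Complexity of Decision-Focused Clustering under Gaussian and Log-Concave Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused clustering (DFC) serves a population of linear optimization problems with $K$ shared decisions. We ask how many calls to the downstream solver are needed to come within a factor $1+\varepsilon$ of the optimal decision loss. The feasible set is any compact subset of $\mathbb R^d$, accessed through its solver, and the costs are log-concave. We allow an additive error $\eta\sigma$, where $\sigma$ bounds the standard deviation of the cost difference between two decisions.

For Gaussian costs, $(2K/\eta)^{O(1/\varepsilon^2)}$ solves suffice in every dimension. For general log-concave costs, $(2K/\eta)^{O(\log(ed)/\varepsilon^2)}$ suffice. Both exponents are optimal up to constants when $K$ is large, $\varepsilon\le1/16$, $1/K\le\eta\le1/8$ and $d\ge(K/\varepsilon)^8$. In this regime the factor $\log d$ is necessary even for independent uniform costs, and even for a constant approximation ratio. We also show how to select $K$ of the solver's answers, in time polynomial in their number, while losing only an absolute (very large) constant factor. Thus, given a solver, constant-factor DFC takes polynomial time for Gaussian costs and requires quasi-polynomially many solves for uniform costs.

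## 1 Introduction

A platform that cannot optimize separately for every instance can prepare a small menu of decisions and give each instance the best one on the menu. Anonymous (2027) formalize this for linear objectives as decision-focused clustering. They prove that the problem is NP-hard, show that the objective values of an alternating heuristic converge, and bound the excess risk of exact empirical minimizers. These results do not say how good a menu can actually be computed, or how many downstream problems must be solved to find it.

We study both questions for log-concave costs, a class that includes Gaussian, uniform and exponential distributions. We compare with the optimal decision loss multiplicatively, because DFC is most useful when that loss is small. The answer depends sharply on the distribution: Gaussian costs require polynomially many solves, whereas independent uniform costs can require $K^{\Omega(\log d)}$.

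**Why not solve sampled instances?** A natural plan is to solve many individual instances and choose the menu among their optima. This fails even for Gaussian costs. Let $c=(x,1)$ with $x\sim N(0,I_r)$, and let the feasible decisions be $0$ and the points $(u,\sqrt r-r^{1/4})$ with $\|u\|_2\le1$. The decision $0$ has expected loss $O(r^{1/4})$, but it is optimal for a random instance only with probability $e^{-\Omega(\sqrt r)}$. Every polynomial-size menu of nonzero decisions has loss $\Omega(\sqrt r)$. We therefore call the solver on *averages* of sampled instances. The number of instances in each average determines the exponent in the number of solves.

Our contributions, all with the additive allowance $\eta\sigma$, are as follows.

- We prove that $(2K/\eta)^{O(n)}$ solves give ratio $1+\varepsilon$ for every compact feasible set. Here $n=O(\varepsilon^{-2})$ for Gaussian costs and $n=O(\varepsilon^{-2}\log(ed))$ for log-concave costs.
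- For large $K$, small $\varepsilon$, $1/K\le\eta\le1/8$ and $d\ge(K/\varepsilon)^8$, we prove lower bounds with matching exponents. They hold for adaptive randomized algorithms with unlimited computation. For uniform costs, polynomially many solves can guarantee no ratio better than $d^{\Omega(1)}$.
- For log-concave costs, we give a selection procedure that runs in time polynomial in $d$ and the number of solves. It attains an absolute constant ratio with at most $K$ decisions, and ratio $1+\varepsilon$ with $O(K/\varepsilon)$ decisions.
- For a mixture of three Gaussians, we show that attaining any finite ratio with $K$ decisions and inverse-polynomial $\eta$ is NP-hard.

**Literature review.** Choosing $K$ solutions for random linear objectives also appears as segmentation (Kleinberg et al., 2004) and as stochastic $K$-adaptability (Buchheim & Pruente, 2019). An approximation ratio for the total objective in those models does not imply one for regret.

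The use of sample averages as candidate centers goes back to Inaba et al. (1994) for $k$-means. Ackermann et al. (2010) extend it to Bregman divergences that are within a bounded factor of a quadratic form. Decision loss has no such comparison, since it can vanish between distant cost vectors. For general log-concave costs we use instead a comparison between log-concave and Gaussian vectors, developed by Eldan & Lehec (2014), Bizeul & Klartag (2025), Bizeul (2026) and the preprint [RH]. Our Gaussian results and lower bounds do not use it.

Given an explicit candidate list, greedy selection approaches the optimal loss using logarithmically more than $K$ centers (Boutsidis et al., 2015). Our procedure combines reverse greedy deletion (Chrobak et al., 2006) with exchanges (Arya et al., 2004). Its analysis follows the idea of Fichtenberger et al. (2021) that many centers can be removed unless most have a well-separated partner. Those three analyses use a triangle inequality, which we replace by a consequence of log-concavity.

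Our Gaussian lower bound adapts the hidden-point argument for the diameter of a convex body (Brieden et al., 2001). The uniform lower bound needs a different construction. Our reduction from three-dimensional matching resembles one for clustering under several metrics (Chakrabarty et al., 2025).

## 2 Problem Setting

### 2.1 Decision Loss

Let $S\subset\mathbb R^d$ be nonempty and compact, and let $w^*(c)\in\arg\min_{w\in S}c^\top w$ be a fixed measurable selection. Cost vectors follow a distribution $P$. A *menu* is a finite nonempty set $W\subseteq S$. Define

$$
\ell_w(c)=c^\top\big(w-w^*(c)\big),\qquad \ell_W=\min_{w\in W}\ell_w,\qquad R(W;A)=\int_A\ell_W\,dP .
$$

Each $\ell_w$ is nonnegative and convex, and each difference $\ell_w-\ell_v$ is linear. Write $R(W)=R(W;\mathbb R^d)$ and $R^*=\min_{|W|\le K}R(W)$. We identify $w$ with $\{w\}$, and write $W-w+v$ for $(W\setminus\{w\})\cup\{v\}$.

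The *cell* of $w\in W$ consists of the cost vectors for which $w$ is the best member of $W$, with ties broken in a fixed order. Cells are convex and partition $\mathbb R^d$.

### 2.2 Solver Model

An algorithm may sample from $P$ and make *solves*, each of which returns $w^*(\mu)$ for a chosen $\mu$. It outputs a menu of returned decisions, and the corresponding vectors $\mu$ are the cluster representatives. It is given a number $\sigma>0$ such that

$$
\operatorname{Var}\big(c^\top(w-v)\big)\le\sigma^2\qquad\text{for all }w,v\in S .
$$

For example, $\sigma=\operatorname{diam}(S)\,\|\operatorname{Cov}(c)\|_{\rm op}^{1/2}$ is valid. A menu is **$(\alpha,\eta)$-optimal** if $R(W)\le\alpha R^*+\eta\sigma$.

A distribution is *log-concave* if it has a log-concave density on an affine subspace. Conditioning on a convex set preserves this property. For log-concave $P$ and concave $u$, the function $x\mapsto P(u\ge x)$ is log-concave (Borell, 1975). Gaussian distributions may have any mean and any covariance, including a singular one. All sets below are Borel, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

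## 3 Shortlisting and Selection Framework

Some distributional assumption is needed, even when the feasible decisions are listed explicitly. Appendix A contains the proofs for this section.

**Proposition 1 (Hardness for three Gaussians).** *For any finite $\alpha$ and $\eta=1/(10K^3)$, finding an $(\alpha,\eta)$-optimal menu of at most $K$ decisions is NP-hard. This holds when $S$ is an explicit list and $P$ is a mixture of three centered Gaussians.*

For a single log-concave distribution, we first need a good decision for each cell of an unknown optimal menu. The best decision for a cell is the one optimized for its mean (Anonymous, 2027, Proposition 1). The next result shows that an average of unconditioned samples is an adequate substitute sufficiently often. For $\varepsilon\in(0,1]$ and a large absolute constant $C_1$, set

$$
n=\begin{cases}\lceil25\,\varepsilon^{-2}\rceil&\text{if }P\text{ is Gaussian},\\ \lceil C_1\varepsilon^{-2}\log(ed)\rceil&\text{if }P\text{ is only assumed log-concave}.\end{cases}\tag{1}
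$$

**Proposition 2 (Representatives from averages).** *Let $P$ be log-concave, and let $\bar c$ be the average of $n$ independent samples, with $n$ as in (1). Let $A$ be convex with $P(A)=p>0$. With probability at least $p^{2n}/4$,*

$$
R\big(w^*(\bar c);A\big)\le(1+\varepsilon/2)\min_{w\in S}R(w;A).
$$

Algorithm 1 collects such decisions in a shortlist. It then shrinks the shortlist one decision at a time, making exchanges after every deletion.

> **Algorithm 1: Average, Delete and Exchange**
>
> **Input:** $K$, $\sigma$, accuracies $\varepsilon,\eta\in(0,1]$, and output size $k\ge K$.
>
> **Parameters:** $n$ from (1), $M=\lceil4(2K/\eta)^{4n}\log(30K)\rceil$, $N=\lceil(480MK/\eta)^2\rceil$, and $\tau=\eta\sigma/K$.
>
> 1. Draw independent $\mu_1,\dots,\mu_M$, each an average of $n$ samples. Set $V=\{w^*(\mu_1),\dots,w^*(\mu_M)\}$.
> 2. Draw fresh samples $c_1,\dots,c_N$. Define $J(W)=N^{-1}\sum_i\min_{w\in W}c_i^\top w$.
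> 3. Set $W=V$. While $|W|>k$:
>    - delete a $w\in W$ minimizing $J(W-w)$;
>    - while some exchange $W-w+v$, with $w\in W$ and $v\in V\setminus W$, lowers $J$ by more than $\tau/2$, perform it.
>
> **Output:** $W$.

Only Step 1 calls the solver. To analyze Step 3, call $W\subseteq V$ *$\tau$-stable* if $R(W-w+v)\ge R(W)-\tau$ for all $w\in W$ and $v\in V$. This inequality is automatic when $v\in W$.

**Theorem 1 (Selection under log-concavity).** *Let $P$ be log-concave and let $V$ be a menu with $|V|>K$. For $K\le k\le|V|$, let $W_k\subseteq V$ be a $\tau$-stable menu of size $k$. Suppose that*

$$
R(W_{k-1})\le\min_{w\in W_k}R(W_k-w)+\tau\qquad(K<k\le|V|).\tag{2}
$$

*Then every $O\subseteq V$ with $|O|=K$ satisfies*

$$
R(W_K)\le C\big(R(O)+K\tau\big).
$$

*Moreover, $R(W_k)\le(1+\varepsilon)R(O)+2K\tau$ whenever $\varepsilon\in(0,1]$ and $k\ge K+600K/\varepsilon$.*

The proof examines the first deletion after which the loss exceeds $3(R(O)+K\tau)$. If $t$ deletions remain at that point, we show that a good menu with $K-\Omega(t)$ decisions exists. Comparison with that smaller menu controls all remaining deletions.

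## 4 Solver Complexity Guarantees

**Theorem 2 (Upper bounds).** *Let $S$ be compact and $P$ log-concave. Algorithm 1 makes $M=(2K/\eta)^{O(n)}$ solves. With probability at least $9/10$, it uses $\operatorname{poly}(M,d)$ samples and arithmetic operations, and the following hold.*

*(a) A minimizer of $J$ among subsets of $V$ with at most $K$ decisions is $(1+\varepsilon,2\eta)$-optimal.*

*(b) For $k=K$, the output satisfies $R(W)\le C_0(R^*+\eta\sigma)$, where $C_0$ is an absolute constant.*

*(c) For $k=K+\lceil600K/\varepsilon\rceil$, the output is $(1+3\varepsilon,4\eta)$-optimal.*

Part (a) needs an additional enumeration of at most $M^K$ subsets, but no additional solves. For Gaussian costs, part (b) with $\varepsilon=1$ is a constant-factor algorithm running in time $\operatorname{poly}(d,K,1/\eta)$. We have not optimized $C_0$, and the proof gives only $C_0\le2^{5000}$. Its significance is that it does not depend on $d$, $K$, $S$ or $P$.

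The solves in Algorithm 1 are chosen without looking at any of the solver's answers. Adaptivity cannot improve the order of the exponent.

**Theorem 3 (Lower bounds).** *There are absolute constants $\kappa>0$ and $K_0$ with the following property. Let $K\ge K_0$. Suppose that an algorithm makes at most $Q$ solves and, for every compact convex $S$ and valid $\sigma$, returns an $(\alpha,1/8)$-optimal menu of at most $K$ decisions with probability at least $1/2$. The algorithm may know $P$ and use unlimited computation.*

*(a) If $P=N(0,I_d)$, $\alpha=1+\varepsilon$, $0<\varepsilon\le1/16$ and $d\ge(K/\varepsilon)^8$, then $Q\ge K^{\kappa/\varepsilon^2}$.*

*(b) If $P$ is uniform on $[-1,1]^d$, with the other conditions as in (a), then $Q\ge K^{\kappa\log d/\varepsilon^2}$.*

*(c) If $P$ is uniform on $[-1,1]^d$, $2\le\alpha\le K^{1/4}/32$ and $d\ge K^8$, then $Q\ge K^{\kappa\log d/\log\alpha}$.*

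*Parts (b) and (c) remain true when $S$ is restricted to polytopes.*

Together, the two theorems determine the exponent.

**Corollary 1 (Solver complexity).** *Let $K\ge K_0$, $0<\varepsilon\le1/16$, $1/K\le\eta\le1/8$ and $d\ge(K/\varepsilon)^8$. The worst-case number of solves needed to find a $(1+\varepsilon,\eta)$-optimal menu of at most $K$ decisions, with probability $9/10$, is*

$$
K^{\Theta(1/\varepsilon^2)}\ \text{ for Gaussian costs},\qquad K^{\Theta(\log d/\varepsilon^2)}\ \text{ for log-concave costs}.
$$

Part (c) also shows what is lost by insisting on polynomial time. Take $K=\lfloor d^{1/8}\rfloor$ and fix $b\ge1$. For large $d$, an algorithm making $d^b$ solves has worst-case ratio $d^{\Omega(1/b)}$ under uniform costs.

## 5 Conclusion

Under log-concave costs, solving averaged instances yields a near-optimal menu for every compact feasible set. In high dimension, no use of the solver achieves a smaller order of exponent. Deletion and exchange then give a constant-factor menu without exhaustive search.

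These are complexity results, and their constants are too large to serve as practical prescriptions. We leave open whether ratio $1+\varepsilon$ with $K$ decisions is attainable in time polynomial in $K$ for Gaussian costs, and whether Theorem 3(c) is tight for growing $\alpha$.

## References

M. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 2010.

Anonymous. Decision-focused clustering. Submission to *ICLR*, 2027.

V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 2004.

P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 1975.

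C. Boutsidis, E. Liberty, and M. Sviridenko. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528, 2015.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

C. Buchheim and J. Pruente. $K$-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 2019.

D. Chakrabarty, J. Conroy, and A. Sarkar. Clustering in varying metrics. *FSTTCS*, 2025.

M. Chrobak, C. Kenyon, and N. Young. The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, 2006.

R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent $k$-clustering for general metrics. *SODA*, 2021.

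M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 2004.

[RH] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

## A Proofs for Shortlisting and Selection

### A.1 Hardness

**Proof of Proposition 1.** Three-dimensional matching asks whether $K$ triples from a given subset of $[K]^3$ cover all $3K$ elements. It is NP-complete (Karp, 1972). We may assume that $K\ge2$ and that every element occurs in some triple.

Let $S\subset\mathbb R^{3K}$ consist of the incidence vectors of the triples. To sample $c$, choose one of the three coordinate blocks uniformly, fill it with independent standard Gaussians, and set the other blocks to zero. Then $\sigma=\sqrt2$ is valid, and a menu covering all elements has zero loss.

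By a union bound over pairs, the two smallest of $K$ independent standard Gaussians differ by at least $K^{-2}$ with probability at least $1/2$. By symmetry, a menu missing an element has loss at least

$$
\frac13\cdot\frac1K\cdot\frac1{2K^2}>\eta\sigma .
$$

Hence, if a perfect matching exists, every $(\alpha,\eta)$-optimal menu of size at most $K$ is one. □

### A.2 Representatives from Averages

The general log-concave case uses the following result [RH, Corollary 1.3]. Let $X_1,\dots,X_n$ be independent log-concave vectors in $\mathbb R^d$ with mean zero and identity covariance. Let $G\sim N(0,I_d)$, and let $h$ be the support function of a convex body. Then

$$
\frac{\mathbb Eh(G)}{C\sqrt{1+\log(ed)/n}}\le\mathbb Eh\Big(n^{-1/2}\sum_{i=1}^nX_i\Big)\le C\sqrt{1+\frac{\log(ed)}n}\;\mathbb Eh(G).\tag{3}
$$

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. Every gauge is a decreasing limit of support functions of convex bodies. Apply the upper bound in (3) with $n\ge\log(ed)$ summands and the lower bound with one summand. For every gauge $h$ and i.i.d. centered log-concave vectors, this gives

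$$
\mathbb Eh\Big(\frac1n\sum_{i=1}^nX_i\Big)\le C\sqrt{\frac{\log(ed)}n}\;\mathbb Eh(X_1).\tag{4}
$$

A linear change of variables in the span of the support removes the covariance assumption.

One can avoid [RH] at a polylogarithmic cost. Corollary 1.6 of Bizeul & Klartag (2025), applied to $X_1$ and to the normalized sum, gives (4) with factor $C\log^2(ed)/\sqrt n$. Our upper bounds then hold with $\log^4(ed)$ in place of $\log(ed)$ in (1).

**Proof of Proposition 2.** Let $a=\mathbb E[c\mid A]$, $o=w^*(a)$ and $\rho=\mathbb E[\ell_o(c)\mid A]$. For every $w\in S$,

$$
R(w;A)=p\rho+p\,a^\top(w-o),
$$

so $\min_wR(w;A)=p\rho$. For $0<\theta\le\varepsilon/5$, put

$$
x=a+(\bar c-a)/\theta,\qquad w=w^*(\bar c).
$$

Since $\bar c=(1-\theta)a+\theta x$ and $\bar c^\top(w-o)\le0$,

$$
(1-\theta)\,a^\top(w-o)\le\theta\,x^\top(o-w)\le\theta\,\ell_o(x).
$$

Also $2\theta/(1-\theta)\le\varepsilon/2$. It therefore suffices to show that $x$ lies in $H=\{\ell_o\le2\rho\}$ with probability at least $p^{2n}/4$.

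*Gaussian costs.* Take $\theta=n^{-1/2}$, and use affine coordinates on the support in which $P=N(0,I)$. Then $x\sim N(v,I)$ with $v=-(\sqrt n-1)a$. Jensen's inequality gives

$$
e^{\|a\|^2}\le\mathbb E[e^{a^\top c}\mid A]\le e^{\|a\|^2/2}/p,
$$

so $\|a\|^2\le2\log(1/p)$. Markov's inequality gives $P(H)\ge p/2$. The likelihood ratio of $N(0,I)$ to $N(v,I)$ has second moment $e^{\|v\|^2}$ under $N(v,I)$. By Cauchy–Schwarz,

$$
\Pr(x\in H)\ge P(H)^2e^{-\|v\|^2}\ge\tfrac14p^{2+2(\sqrt n-1)^2}\ge\tfrac14p^{2n}.
$$

*Log-concave costs.* Take $\theta=\varepsilon/5$. With probability $p^n$, all $n$ samples lie in $A$. Condition on this event. The samples are then independent and log-concave, with mean $a$.

Fix $t>\rho$. The closed convex set $\{\ell_o\le2t\}$ contains $a$ in its interior, because $\ell_o(a)=0$. Define its gauge

$$
h(z)=\inf\{\lambda>0:\ell_o(a+z/\lambda)\le2t\}.
$$

Convexity gives $\ell_o(a+z/\lambda)\le\ell_o(a+z)/\lambda$ for $\lambda\ge1$. Hence $h(z)\le1+\ell_o(a+z)/(2t)$, and $\mathbb E[h(c-a)\mid A]\le3/2$. For sufficiently large $C_1$, inequality (4) yields

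$$
\mathbb Eh(x-a)\le\frac{3C}{2\theta}\sqrt{\frac{\log(ed)}n}\le\frac12 .
$$

Thus $\ell_o(x)\le2t$ with conditional probability at least $1/2$. Letting $t\downarrow\rho$ and removing the conditioning gives $\Pr(x\in H)\ge p^n/2$. □

### A.3 Deletion and Exchange

Throughout this subsection, $P$ is log-concave. The first lemma replaces the triangle inequality. If one decision serves a convex region well, then any menu that serves a fixed fraction of the region well serves all of it well.

**Lemma 1 (Extension).** *Let $A$ be convex with $P(A)>0$, and let $F\subseteq A$ satisfy $P(F)\ge qP(A)$, where $q>0$. For a menu $W$ and a decision $v$, put $b=R(W;F)+R(v;A)$. For every $F'\subseteq A$,*

$$
R(W;F')-R(v;F')\le\frac{24b}{q^2}\sqrt{\frac{P(F')}{P(A)}}.
$$

*In particular, $R(W;A)\le25b/q^2$.*

**Proof.** After conditioning, assume $P(A)=1$. The function $u=\ell_W-\ell_v$ is concave, so $\Phi(x)=P(u\ge x)$ is log-concave. Fix $r>4b/q$. Markov's inequality gives

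$$
P(\ell_v>r)\le q/4,\qquad P\big(F\cap\{\ell_W\ge r\}\big)\le q/4 .
$$

Since $-\ell_v\le u\le\ell_W$, we obtain $\Phi(-r)\ge1-q/4$ and $\Phi(r)\le1-3q/4$. Thus $\Phi(r)/\Phi(-r)\le e^{-q/2}$. Log-concavity now implies $\Phi(x)\le e^{-qx/(4r)}$ for $x\ge r$. Consequently,

$$
\mathbb Eu_+^2=\int_0^\infty2x\,\Phi(x)\,dx\le r^2+32r^2/q^2\le(6r/q)^2 .
$$

Apply Cauchy–Schwarz on $F'$ and let $r\downarrow4b/q$. The last claim follows by taking $F'=A$. □

**Lemma 2 (A cheap deletion).** *For any menus $W$ and $O$ with $|W|>|O|$,*

$$
\min_{w\in W}R(W-w)-R(W)\le\frac{200\,\big(R(W)+R(O)\big)}{|W|-|O|}.
$$

**Proof.** Let $A_o$ be a cell of $O$ with positive probability. Put

$$
\Delta^o_w=R(W-w;A_o)-R(W;A_o),
$$

and sort $W$ in decreasing order of $\Delta_w^o$. Call the first element $\pi(o)$. Split $W$ into its odd and even positions. On each part, the sum of $\Delta_w^o$ is at least $\frac12\sum_{w\ne\pi(o)}\Delta_w^o$.

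One of the two parts, say $I$, satisfies $\ell_I=\ell_W$ on at least half of $A_o$ by probability. Lemma 1 gives

$$
R(I;A_o)\le100\big(R(W;A_o)+R(o;A_o)\big).
$$

At any cost vector, at most one $w$ has $\ell_{W-w}>\ell_W$. Moreover, $\ell_{W-w}\le\ell_I$ for $w\notin I$. Hence $\sum_{w\notin I}\Delta^o_w\le R(I;A_o)$, and

$$
\sum_{w\ne\pi(o)}\Delta^o_w\le200\big(R(W;A_o)+R(o;A_o)\big).
$$

At least $|W|-|O|$ members of $W$ differ from every $\pi(o)$. Sum over $o$ and average over these members. □

**Lemma 3 (Stable menus).** *Let $W\subseteq V$ be $\tau$-stable, and let $O\subseteq V$. Suppose that $|O|=K$ and $|W|=K+t$ with $t\ge1$. Put $L=R(W)+R(O)$. Then*

$$
R(W)\le R(O)+200KL/t+K\tau.\tag{5}
$$

*Furthermore, at least one of the following holds:*

*(i) $R(W)\le3R(O)+2K\tau$;*

*(ii) some menu $O'$ satisfies $|O'|\le K-2^{-24}t$ and $R(O')\le2^{42}L$.*

**Proof.** Write $A_o$ for the cells of $O$ and $B_w$ for the cells of $W$. By Lemma 2, deleting some $w_0$ costs at most $200L/t$. In the menu $W-w_0+o$, use $o$ on $A_o$ and $W-w_0$ elsewhere. Stability gives

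$$
R(W;A_o)-R(o;A_o)\le200L/t+\tau\qquad(o\in O).\tag{6}
$$

Summing over $o$ proves (5).

Set $\gamma=400^{-2}$. Say that $o$ *owns* $w$ if $P(B_w)>0$ and $P(A_o\mid B_w)\ge1-\gamma$. Each $w$ has at most one owner. Let $U\subseteq O$ consist of the decisions that own nothing.

Suppose that $o$ owns $w$. In $W-w+o$, use $o$ on $A_o\cup B_w$ and keep all other assignments. Apply stability, and then Lemma 1 with $A=B_w$, $F=B_w\cap A_o$, $q=1/2$, menu $\{o\}$ and decision $w$. Since $96\sqrt\gamma\le1/4$,

$$
\begin{aligned}
R(W;A_o)-R(o;A_o)&\le R(o;B_w\setminus A_o)-R(w;B_w\setminus A_o)+\tau\\
&\le\tfrac14\big(R(O;B_w)+R(W;B_w)\big)+\tau .
\end{aligned}\tag{7}
$$

Sum (6) over $U$. Sum (7) over $O\setminus U$, using one owned decision for each owner. This gives

$$
R(W)-R(O)\le L/4+200|U|L/t+K\tau .
$$

If $|U|\le t/800$, alternative (i) follows.

Assume now that $|U|>t/800$. The number of unowned members of $W$ is at most $t+|U|\le801|U|$. Delete each member of $U$ from $O$ independently with probability $p=1/6408$. Say that a cell $B_w$ of positive probability *fails* if the cells $A_o$ of the surviving decisions cover less than a $\gamma/2$ fraction of it. Cells of owned decisions never fail.

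For an unowned $w$, every share $P(A_o\mid B_w)$ is below $1-\gamma$. We can therefore split $O$ into two groups, each of total share at least $\gamma$. Indeed, if some share is at least $\gamma$, use that decision as one group. Otherwise add decisions until their total share first reaches $\gamma$.

Failure requires both groups to lose more than half of their share. By Markov's inequality and independence, this has probability at most $4p^2$.

Let $O'$ consist of the survivors and the decisions $w$ whose cells fail. This set is always nonempty, and

$$
\mathbb E|O'|\le K-p|U|+3204p^2|U|=K-\frac{|U|}{12816}\le K-2^{-24}t .
$$

Fix an outcome satisfying this size bound. On a failed cell, $R(O';B_w)\le R(W;B_w)$. On any other cell of positive probability, $\ell_{O'}\le\ell_O$ on at least a $\gamma/2$ fraction. Lemma 1 then gives

$$
R(O';B_w)\le100\gamma^{-2}\big(R(O;B_w)+R(W;B_w)\big).
$$

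Summing over cells and using $100\gamma^{-2}<2^{42}$ proves (ii). □

**Proof of Theorem 1.** If $k-K\ge600K/\varepsilon$, then (5) gives

$$
(1-\varepsilon/3)R(W_k)\le(1+\varepsilon/3)R(O)+K\tau,
$$

which implies the second claim.

For the first claim, put $\beta=R(O)+K\tau$. We may assume $R(W_K)>3\beta$. Let $k$ be the largest index with $R(W_k)>3\beta$. Since $R(V)\le R(O)$, we have $k<|V|$. By (2) and Lemma 2,

$$
R(W_k)\le3\beta+200\cdot4\beta+\tau\le804\beta .
$$

If $k=K$, we are done. Otherwise put $t=k-K$. Alternative (i) of Lemma 3 fails for $W_k$. Hence there is a menu $O'$ of size $K'\le K-2^{-24}t$ with $R(O')\le805\cdot2^{42}\beta$. In particular, $t\le2^{24}K$, so $t\tau\le2^{24}\beta$.

Let $x_j=R(W_j)+R(O')$. Applying (2) and Lemma 2 with $O'$ gives

$$
x_{j-1}\le\Big(1+\frac{200}{j-K'}\Big)x_j+\tau\qquad(K<j\le k).
$$

The product of these factors is at most

$$
\exp\Big(200\sum_{j=K+1}^k\frac1{j-K'}\Big)\le\Big(\frac{k-K'}{K-K'}\Big)^{200}\le(1+2^{24})^{200}.
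$$

Therefore $R(W_K)\le(1+2^{24})^{200}(x_k+t\tau)\le C\beta$. □

## B Proof of the Upper Bounds

**Proof of Theorem 2.** We use three events, each of which fails with probability at most $1/30$. Write $m=\mathbb Ec$.

*The shortlist contains a good menu.* Take an optimal menu with cells $A_o$. Call a cell *large* if its probability is at least $p_0=(\eta/(2K))^2$. By Proposition 2, except with probability $K\exp(-Mp_0^{2n}/4)\le1/30$, every large cell has a decision $v_o\in V$ with

$$
R(v_o;A_o)\le(1+\varepsilon/2)R(o;A_o).
$$

Let $A_{o_1}$ be the cell of largest probability. It has probability at least $1/K$, so it is large. We serve every small cell $A_o$ with $v_{o_1}$. For $z=v_{o_1}-o$ and any event $A$, Cauchy–Schwarz gives

$$
\Big|\int_Ac^\top z\,dP-P(A)\,m^\top z\Big|\le\sigma\sqrt{P(A)}.\tag{8}
$$

On $A_{o_1}$ we have $c^\top o\ge c^\top o_1$, so $\int_{A_{o_1}}c^\top z\,dP\le\varepsilon R^*/2$. Thus (8) implies $m^\top z\le K\varepsilon R^*/2+\sigma\sqrt K$. Applying (8) to the small cells bounds their total additional loss by

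$$
Kp_0\big(K\varepsilon R^*/2+\sigma\sqrt K\big)+K\sigma\sqrt{p_0}\le\varepsilon R^*/2+\eta\sigma .
$$

Consequently, some $O\subseteq V$ with $|O|\le K$ satisfies

$$
R(O)\le(1+\varepsilon)R^*+\eta\sigma.\tag{9}
$$

*Empirical comparisons are accurate.* Condition on $V$ and fix $v_0\in V$. For menus $W\subseteq V$, define

$$
f_W(c)=\min_{w\in W}c^\top(w-v_0),\qquad\xi(c)=\max_{w\in V}\big|(c-m)^\top(w-v_0)\big| .
$$

Then $|f_W(c)-f_W(m)|\le\xi(c)$ and $\mathbb E\xi^2\le M\sigma^2$. Apply symmetrization and the sub-Gaussian maximal inequality to the at most $2^{M+1}$ functions $\pm(f_W-f_W(m))$:

$$
\mathbb E\max_W\Big|\frac1N\sum_if_W(c_i)-\mathbb Ef_W\Big|\le2\sqrt{\frac{2\log(2^{M+1})M\sigma^2}N}\le\frac{4M\sigma}{\sqrt N}\le\frac\tau{120}.
$$

Except with probability $1/30$, this maximum is at most $\tau/4$. Then, for all menus $W,W'\subseteq V$,

$$
\big|J(W)-J(W')-R(W)+R(W')\big|\le\tau/2.\tag{10}
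$$

Equations (9) and (10) prove (a). If $|V|\le k$, the algorithm returns $V$, and (9) proves (b) and (c). Otherwise, (10) shows that the menus obtained after each round of exchanges are $\tau$-stable and satisfy (2). Enlarge $O$ to exactly $K$ members. Theorem 1, applied to the run continued down to size $K$, proves (b) and (c), because $K\tau=\eta\sigma$.

*There are polynomially many exchanges.* Let $\bar\xi=N^{-1}\sum_i\xi(c_i)$. Except with probability $1/30$, we have $\bar\xi\le30\sqrt M\sigma$.

A deletion that retains a minimizer of $m^\top w$ leaves $f_W(m)$ unchanged, so it raises $J$ by at most $2\bar\xi$. The chosen deletion is no worse. The objective starts at $J(V)$ and never falls below it, while each exchange lowers it by more than $\tau/2$. There are therefore at most

$$
4M\bar\xi/\tau\le120M^{3/2}K/\eta
$$

exchanges. Each deletion or exchange takes $\operatorname{poly}(M,N,d)$ operations, and $n$, $N$ and $K/\eta$ are all at most polynomial in $M$. □

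## C Proofs of the Lower Bounds

Both distributions in Theorem 3 are symmetric. With $\operatorname{val}(W)=\mathbb E\max_{w\in W}c^\top w$, we therefore have $R(W)=\operatorname{val}(S)-\operatorname{val}(W)$.

Each construction uses a fixed compact convex set $S_0$, random hidden decisions $u_1,\dots,u_K$, and

$$
S=\operatorname{conv}\big(S_0\cup\{u_1,\dots,u_K\}\big).
$$

**Lemma 4 (Hidden decisions).** *Suppose that, for every fixed $y$,*

$$
\Pr\Big(\max_iy^\top u_i>\max_{w\in S_0}y^\top w\Big)\le\pi .
$$

*Suppose also that, for every realization, $\sigma$ is valid, $\operatorname{val}(S)\le H$ and $\operatorname{val}(\{u_1,\dots,u_K\})\ge v_1$. Let every menu of at most $K$ points of $S_0$ have value at most $v_0$. If*

$$
\alpha v_1-v_0-(\alpha-1)H>\sigma/8,\tag{11}
$$

*then an algorithm as in Theorem 3 has $Q\ge1/(2\pi)$.*

**Proof.** Fix a solver for $S_0$. Let the solver for $S$ return the same answer whenever that answer is optimal in $S$, and the first optimal $u_i$ otherwise.

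Fix the algorithm's random choices and samples, and run it against $S_0$ for at most $Q$ solves. Its queries do not depend on the hidden decisions. With probability at least $1-Q\pi$, its run against $S$ is identical, so its menu $W$ lies in $S_0$. In that case,

$$
R(W)-\alpha R^*\ge\alpha v_1-v_0-(\alpha-1)\operatorname{val}(S)>\sigma/8 .
$$

Its average success probability is thus at most $Q\pi$. □

We also use the standard bound $\operatorname{val}(W)\le\sqrt{2\log K}\max_{w\in W}\|w\|_2$ for $|W|\le K$. It holds for both distributions by the sub-Gaussian maximal inequality. Below, $K_0$ is a sufficiently large absolute constant.

### C.1 Gaussian Costs

**Proof of Theorem 3(a).** Let $S_0$ be the Euclidean ball of radius $d^{-1/2}$ about the origin. Put $\gamma=4\varepsilon/\sqrt{\log K}>d^{-1/2}$. Let $u_1,\dots,u_K$ be a uniformly random orthonormal frame multiplied by $\gamma$. Then $\sigma=2\gamma$ is valid.

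A uniform unit vector has inner product greater than $t$ with a fixed unit vector with probability at most $e^{-dt^2/2}$. We may therefore take

$$
\pi=Ke^{-1/(2\gamma^2)}=K^{1-1/(32\varepsilon^2)} .
$$

For large $K$, the expected maximum of $K$ independent standard Gaussians is at least $\sqrt{\log K}$. Thus we may take $v_1=4\varepsilon$. Since $\sqrt{2\log K/d}\le\varepsilon$, we may take $v_0=\varepsilon$. Finally, $\operatorname{val}(S)\le1+\gamma\sqrt{2\log(2K)}\le2$, so we may take $H=2$.

The left side of (11) is at least $\varepsilon>\sigma/8$. Lemma 4 gives

$$
Q\ge\tfrac12K^{1/(32\varepsilon^2)-1}\ge K^{1/(128\varepsilon^2)} .\qquad\square
$$

### C.2 Uniform Costs

Here the hidden decisions are sparse. The set $S_0$ conceals each of them unless a query places many of its nonzero coordinates among the query's largest entries. It does so using dense decisions, which are of little use for sharing.

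**Construction.** Let $j$ and $s$ be integers with $1\le j\le s/2$ and $Ks\le d^{1/4}$. Put $r=\lfloor\sqrt d/2\rfloor$, and define

$$
T_a=\{w:\|w\|_\infty\le1,\ \|w\|_1\le a\},\qquad S_0=T_j+\frac{s-j}r\,T_r .
$$

Choose $Ks$ disjoint coordinate blocks of size $b=\lfloor d/(Ks)\rfloor\ge d^{3/4}/2$, and assign $s$ blocks to each hidden decision. The vector $u_i$ has a one at an independent uniform position in each of its blocks, and zeros elsewhere. The resulting set $S$ is a polytope.

**Probability of detection.** Fix $y$, and let $I$ index its $r$ largest entries in absolute value. Suppose that the support of $u_i$ meets $I$ in at most $j$ positions. Choose a $j$-element subset $I'$ of that support containing all these positions. Then

$$
w=\mathbf 1_{I'}+\frac{s-j}r\sum_{l\in I}\operatorname{sign}(y_l)\,e_l
$$

belongs to $S_0$. Each of the other $s-j$ entries of $y$ on the support is at most the average of $|y_l|$ over $I$. Hence $y^\top w\ge y^\top u_i$.

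The number of support positions in $I$ is a sum of independent Bernoulli variables with total mean at most $r/b\le d^{-1/4}$. By a union bound over sets of $j+1$ blocks, it exceeds $j$ with probability at most $d^{-(j+1)/4}$. Since $K\le d^{1/4}$, we may take $\pi=d^{-j/4}$. Whenever (11) holds, Lemma 4 therefore gives

$$
Q\ge\tfrac12d^{j/4}\ge d^{j/8}.\tag{12}
$$

**Values.** Every point of $S$ has $\ell_1$-norm at most $s$, so we take $H=s$.

Points of $T_j$ have Euclidean norm at most $\sqrt j$. Since $r\ge(Ks)^2/4$, points of the second summand of $S_0$ have Euclidean norm at most $s/\sqrt r\le2/K$. Thus all points of $S$ have Euclidean norm at most $\sqrt s$, and $\sigma=2\sqrt s$ is valid. Bounding the values of the two summands separately, we may take

$$
v_0=\min\big\{j,\sqrt{2j\log K}\big\}+\tfrac14 .\tag{13}
$$

The hidden supports are disjoint. For every realization, the variables $Y_i=c^\top u_i$ are therefore independent sums of $s$ uniform variables on $[-1,1]$. We take $v_1=\mathbb E\max_iY_i$.

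**Proof of Theorem 3(b).** Set

$$
g=\Big\lfloor\frac{\log K}6\Big\rfloor,\qquad z=\big\lfloor(16\varepsilon)^{-2}\big\rfloor,\qquad s=gz,\qquad j=\lfloor2^{-12}s\rfloor .
$$

For large $K$, we have $1\le j\le s/2$ and $Ks\le(K/\varepsilon)^2\le d^{1/4}$.

A sum $Z$ of $z$ independent uniform variables on $[-1,1]$ has $\mathbb EZ^2=z/3$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality and symmetry give

$$
\Pr\big(Z\ge\sqrt{z/12}\big)\ge3/32>e^{-3}.
$$

Splitting $Y_i$ into $g$ such sums shows that $\Pr(Y_i\ge g\sqrt{z/12})\ge K^{-1/2}$. Some $Y_i$ therefore reaches this level except with probability $e^{-\sqrt K}$. On the exceptional event we use $\max_iY_i\ge-|Y_1|$, where $\mathbb E|Y_1|\le\sqrt s$. For large $K$,

$$
v_1\ge\big(1-e^{-\sqrt K}\big)g\sqrt{z/12}-\sqrt{gz}\ge g\sqrt z/4 .
$$

Also $\log K\le7g$, so (13) gives

$$
v_0\le\frac{\sqrt{14}}{64}\,g\sqrt z+\frac14\le g\sqrt z/16 .
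$$

Finally, $\varepsilon H=\varepsilon gz\le g\sqrt z/16$. The left side of (11) is thus at least $g\sqrt z/8$, which exceeds $\sigma/8=\sqrt{gz}/4$. Since $j=\Omega(\varepsilon^{-2}\log K)$, inequality (12) proves the claim. □

**Proof of Theorem 3(c).** Set

$$
j=\Big\lfloor\frac{\log K}{4\log(32\alpha)}\Big\rfloor\ge1,\qquad s=2j .
$$

Then $Ks\le K^2\le d^{1/4}$. All $s$ summands of $Y_i$ exceed $1-1/(16\alpha)$ with probability $(32\alpha)^{-s}\ge K^{-1/2}$. Using $\sqrt K\ge(32\alpha)^2$, we obtain

$$
s-v_1\le\frac s{16\alpha}+2se^{-\sqrt K}\le\frac s{8\alpha}.
$$

By (13), $v_0\le s/2+1/4$. Since $s\ge2$, the left side of (11) satisfies

$$
s-v_0-\alpha(s-v_1)\ge\frac{3s}8-\frac14\ge\frac s4>\frac\sigma8 .
$$

Finally, $j\ge\log K/(48\log\alpha)$, so (12) gives $Q\ge K^{\log d/(384\log\alpha)}$. □

Corollary 1 follows from Theorem 3(a) and (b), together with Theorem 2(a) applied with $\eta/2$.
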